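# Which Merged Datasets Admit Sharp Symbolic Bounds on Probabilities of Causation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on Probabilities of Causation (PoC) can be tightened by merging datasets that record the same outcome with different covariates. For one trial and one external dataset, the merged bounds have a *symbolic* form that holds for any number of covariate levels. We determine exactly which patterns of overlap between datasets admit such a form.

Our setting has a binary treatment and outcome, categorical covariates with unrestricted dependence, and a common population. Treatment is assigned independently of the covariates and potential outcomes, at one known rate in the datasets that omit it. A formula may use arbitrary functions and a fixed number of nested aggregations over unordered levels.

We prove that sharp formulas exist if and only if the pattern is decomposable and its graph avoids certain induced paths on four vertices, and we give the formulas. We then classify the remaining patterns in two families: one trial with any collection of external datasets, at a treatment rate other than $1/2$, and collections of subgroup tables that all record the treatment. Either formulas of depth $d$ come within $O(1/d)$ of the sharp bounds, uniformly in the numbers of levels, or every valid formula returns an interval of constant width on some data that point identify the PoC. The impossibility results need no complexity assumption.

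## 1 Introduction

Courts, regulators and physicians often ask whether a treatment caused an outcome in an individual. The Probabilities of Causation formalize this question (Pearl 2009). A randomized trial usually only bounds them (Tian and Pearl 2000), and covariates measured in the trial narrow the bounds (Dawid, Musio, and Murtas 2017; Mueller, Li, and Pearl 2022).

Covariates measured elsewhere can also help (Gresele et al. 2022; Sani, Mastakouri, and Janzing 2023). Sani and Mastakouri (2023) merged a *target* trial with one *external* dataset that does not record the treatment. Their bounds are symbolic: one formula covers every number of levels of the external covariate. Such a formula can be inspected, varied in a sensitivity analysis, and evaluated from published summaries.

In practice there are several external datasets, and they overlap. Suppose a trial records a drug and an adverse event. A biobank reports the event by genotype and age, and a registry reports it by age and hospital. We show that sharp formulas exist for these three sources. Now add a fourth. If it reports the event by hospital and co-medication, no formula is sharp, but formulas can come arbitrarily close. If it reports the event by hospital and genotype, every valid formula is essentially uninformative on some data that determine the answer exactly. This paper explains how the pattern of overlap decides between these three outcomes.

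Existing general methods do not address this question. Symbolic linear programming (Balke and Pearl 1994; Sachs et al. 2023) gives a separate expression for each choice of cardinalities. Xie and Li (2026) merge several covariate tables by solving a linear program. Shu and Li (2026) prove sharp formulas for any number of treatment and outcome levels, using experimental and observational distributions of these two variables. For contingency tables, decomposability characterizes when consistent margins can always be joined (Vorob'ev 1962), and it yields formulas for bounds on one cell (Dobra and Fienberg 2000; see Rüschendorf 1991 for related bounds). For PoC, we find that decomposability is not enough.

Our proofs borrow several ideas. The condition for exact formulas is an analogue of the hierarchical condition for probabilistic databases (Dalvi and Suciu 2007). The impossibility proofs use the locality of aggregate logics (Hella et al. 2001). The minimal obstructions to decomposability, and parity constructions on them, appear in Atserias and Kolaitis (2021). Long chains of forced entries are familiar from three-way tables (De Loera and Onn 2006). The approximations use the extragradient method (Nemirovski 2004).

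**Structure and Contributions.** We define models and designs in §2, and PoC and symbolic bounds in §3. Under the assumptions of §2, we prove the following in §4.

- For every design and treatment rate, a graphical condition is necessary and sufficient for sharp symbolic bounds. An explicit recursion produces them (Theorems 1 and 2).
- For single-target designs at a rate other than $1/2$, and for subgroup designs, a second graphical condition decides whether symbolic bounds can approach the sharp ones. The same condition decides whether the sharp bounds are continuous uniformly in the numbers of levels (Theorems 3 and 4).

We discuss limitations in §5. All proofs are in the Appendix.

## 2 Preliminaries

Let $X$ be a binary treatment and $Z$ a binary outcome. Let $\mathbf Y$ be a set of $n$ covariates, each with a finite set of levels. A covariate may be a baseline characteristic or another treatment. We use a structural causal model $Z=f(X,\mathbf Y,N_Z)$ with potential outcomes $Z_0,Z_1$.

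A unit has one of four *types*: always ($Z_0=Z_1=1$), never ($Z_0=Z_1=0$), positive ($Z_0<Z_1$) or negative ($Z_0>Z_1$). The first two are *inert* and the last two are *responders*. A *model* is a joint distribution of $\mathbf Y$ and the type. Every such distribution arises from a structural causal model with independent noise $N_Z$.

We make three assumptions throughout.

1. All datasets describe the same model, which is otherwise unrestricted.
2. $X$ is independent of $(\mathbf Y,Z_0,Z_1)$.
3. In the datasets that do not record $X$, $P(X=1)$ is a known number $r\in(0,1)$.

The rate $r$ is the quantity $p_x+\delta_X$ of Sani and Mastakouri (2023). It may differ from the allocation used in a trial.

A *design* is a family $V_1,\dots,V_k\subseteq\mathbf Y\cup\{X\}$. Dataset $j$ records $V_j$ and $Z$. Write $S_j=V_j\setminus\{X\}$, and call a value of $S_j$ a *cell*.

- If $X\in V_j$, it is a *target* dataset and supplies the table $P(S_j=s,Z_x=z)$.
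- Otherwise it is *external* and supplies $P(S_j=s,Z=z)$ at rate $r$.

We assume that there is a target dataset and that every covariate is recorded. A dataset contained in another is redundant, so we assume there is none. *Data* means a collection of tables generated by some model, and any model that generates them is *compatible*.

A *single-target design* has exactly one target dataset. A *subgroup design* has only target datasets, as when a trial publishes several subgroup tables.

The graph $G$ on $\mathbf Y\cup\{X\}$ joins two variables that are recorded together. Write $\Gamma(B)$ for $B$ together with its neighbours. The design is *decomposable* if $G$ is chordal and every clique lies in a dataset. The datasets are then the maximal cliques. They can be arranged in a *join tree*, in which those recording any given variable form a subtree (Beeri et al. 1983). The *separator* of an edge $ij$ of this tree is $S_i\cap S_j$.

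## 3 Probabilities of Causation

The Probability of Necessity and Sufficiency is
$$PNS=P(Z_1=1,Z_0=0).$$
Put $p_{11}=P(Z_1=1)$ and $p_{00}=P(Z_0=0)$. Under our assumptions the probabilities of necessity and of sufficiency are $PNS/p_{11}$ and $PNS/p_{00}$, so we study only $PNS$. Its *sharp bounds* $L$ and $U$ are its minimum and maximum over compatible models.

For a cell $s$, let $u(s)=P(s,Z=1)$ and $v(s)=P(s,Z=0)$ at rate $r$. A target table is equivalent to $u$, $v$ and the effect
$$\tau(s)=P(s,Z_1=1)-P(s,Z_0=1).$$
Put $q=\max\{r,1-r\}$, $\kappa=q/(1-q)$ and $t^\pm=\max\{\pm t,0\}$. For the design $\{X\},\{Y\}$, the upper bound of Sani and Mastakouri (2023) can be written as
$$\min\Big\{p_{11}-\sum_y\big(u(y)-\kappa v(y)\big)^+,\ \ p_{00}-\sum_y\big(v(y)-\kappa u(y)\big)^+\Big\}.\tag{1}$$

To prove that no formula exists, we need a generous definition of a formula. An *index* is a variable ranging over the levels of one specified covariate.

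**Definition.** A *symbolic expression* is built in finitely many steps from:

1. constants, table entries evaluated at indices, and tests of equality between indices of the same covariate;
2. any real function of finitely many expressions;
3. *aggregation*, meaning any real function of the multiset of values taken by a finite tuple of expressions as one index ranges over its levels.

Its *depth* is the largest number of nested aggregations. It is *single-index* if it uses one index per covariate, possibly many times. A *symbolic bound* is an expression with no free index. It may depend on the design and on $r$, but not on the level sets. A lower or upper bound is *valid* if it is at most $L$, or at least $U$, on all data.

Sums, products, maxima, quantiles and sorted sums are all aggregations. The functions need not be continuous or computable. Formula (1) is single-index and has depth one.

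## 4 Merging Target and External Datasets

### 4.1 Designs With Sharp Symbolic Bounds

Call an induced path of $G$ on four vertices *obstructing* if either

- all four vertices are covariates, or
- $r\ne1/2$ and $X$ is one of its two ends.

A design is *nested* if it is decomposable and has no obstructing path.

The bounds for nested designs come from a recursion. Its arguments are a set $J$ of datasets and values $f$ of a set $\mathbf F$ of *fixed* covariates, which every dataset in $J$ records. It returns a pair $(u,v)$ if $J$ has only external datasets, and a triple $(a,b,\tau)$ otherwise.

1. **Cell.** Suppose $J=\{j\}$ and $\mathbf F=S_j$. An external cell returns $(\min\{u,\kappa v\},\min\{v,\kappa u\})$. A target cell returns $(\tau^+,\ \min\{u+(1-r)\tau,\ v+r\tau\},\ \tau)$.
2. **Sum.** If every dataset in $J$ records some unfixed covariate $Y$, fix $Y$ and add the results over its levels.
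3. **Split.** If $J$ splits into two nonempty parts sharing no unfixed covariate, combine their results. Two pairs give $(\min u,\min v)$. Two triples give $(\max a,\min b,\tau)$. A triple and a pair give $(a,\ \min\{b,\ u+(1-r)\tau,\ v+r\tau\},\ \tau)$.
4. **Balance.** Suppose $r=1/2$, $J$ has exactly one target $j$, and an external dataset in $J$ contains $S_j$. Return $(\sum_s\tau(s)^+,\ u+\tau/2,\ \tau)$. Here $s$ runs over the cells of $j$ that agree with $f$, $\tau=\sum_s\tau(s)$, and $(u,u)$ is the result for $J\setminus\{j\}$.

**Theorem 1.** *Let the design be nested. Starting from all datasets and $\mathbf F=\emptyset$, some rule applies at every step, and the result $(a,b,\tau)$ satisfies $L=a$ and $U=b$. Thus $L$ and $U$ are single-index symbolic bounds of depth at most $n$.*

For the design $\{X\},\{Y\}$ this gives (1), and shows that it is sharp. For $\{X\},\{A,B\},\{B,C\}$, put $\bar u=\min\{u,\kappa v\}$ and
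$$u^*=\sum_b\min\Big\{\sum_a\bar u(a,b),\ \sum_c\bar u(b,c)\Big\},$$
and define $v^*$ symmetrically. Then $L=\tau^+$ and $U=\min\{u^*+(1-r)\tau,\ v^*+r\tau\}$, where $\tau$ is the average effect in the trial.

No other design has sharp formulas.

**Theorem 2.** *If the design is not nested, at least one of $L$ and $U$ is not equal to any symbolic bound.*

### 4.2 Designs With Nearly Sharp Symbolic Bounds

Call a design *tame* if it is decomposable and either

- it is single-target and $X$ lies on no induced path on four vertices, or
- it is a subgroup design and $G$ is an interval graph.

**Theorem 3.** *Let the design be tame.*

*(a) For every $T\ge1$ there are valid single-index bounds $L_T,U_T$ of depth at most $(2T+1)n$ such that, on all data,*
$$L-L_T\le\frac{3k^{3/2}}T,\qquad U_T-U\le\frac{3k^{3/2}}T.$$

*(b) $L$ and $U$ are Lipschitz in the $\ell_1$ distance between data, with a constant depending only on $k$ and $r$.*

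*(c) If the design is not nested, every valid single-index upper bound of depth $d$ exceeds $U$ by at least $1/(16(d+n)+8)$ on some data.*

So for a tame design that is not nested, the best worst-case error of single-index formulas has order exactly $1/d$. The formulas in (a) only require datasets to exchange summaries indexed by the covariates they share.

### 4.3 Designs Where Every Symbolic Bound Fails

**Theorem 4.** *Suppose that one of the following holds.*

*(a) The design is not decomposable. Put $g=1/2$.*

*(b) $r\ne1/2$ and $X$ is an end of an induced path on four vertices. Put $g=|2r-1|/12$.*

*(c) The design is a decomposable subgroup design and $G$ is not an interval graph. Put $g=1/6$.*

*Then for every pair of valid symbolic bounds $E_-,E_+$ and every $\varepsilon>0$, there are data on which*
$$L=U\qquad\text{and}\qquad E_+-E_-\ge g-\varepsilon.$$
*Moreover, $L$ and $U$ are not both continuous in $\ell_1$ uniformly over all level sets.*

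The constant in (a) is the largest width that the interval from the trial alone can have. That interval is $[\tau^+,\min\{p_{11},p_{00}\}]$ (Tian and Pearl 2000), and its width is at most $1/2$.

In a single-target design the neighbours of $X$ form a clique, so $X$ can only be an end of an induced path. In a subgroup design $X$ is adjacent to every covariate. The theorems therefore give the following classification, where $P_4$ means an induced path on four vertices.

| Best symbolic bounds | Single-target, $r\neq1/2$ | Subgroup |
|---|---|---|
| Sharp | decomposable, no $P_4$ | decomposable, no $P_4$ |
| Arbitrarily close, never sharp | decomposable, has a $P_4$, none contains $X$ | decomposable, interval graph with a $P_4$ |
| Constant gap | all others | all others |

Recording the treatment can move a design down this table. Consider the covariate sets $\{A,B,C\},\{A,A'\},\{B,B'\},\{C,C'\}$. As external datasets merged with the trial $\{X\}$, they form a tame design. As subgroup tables they do not.

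## 5 Discussion and Future Work

**Treatment rates that vary by stratum.** The known rate may depend on covariates that every dataset records, as with the parameter $\delta_X^C$ of Sani and Mastakouri (2023). Theorems 1 and 3(a) can then be applied within each stratum and the results added.

**Empty cells.** Our counterexamples have empty cells, but this is inessential. Mixing them with a small multiple of the uniform model preserves the locality argument. For fixed level sets, $L$ and $U$ are values of linear programs and are continuous in the data. Theorem 4 therefore holds for strictly positive tables, with $L=U$ replaced by $U-L\le\varepsilon$.

**Scope of the impossibility results.** For a fixed design, $L$ and $U$ can be computed by a linear program of size polynomial in the numbers of levels. We rule out formulas of fixed depth that treat the levels as unordered. The discontinuity in Theorem 4 does not depend on any definition of a formula.

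**Open cases.** Theorems 1 and 2 cover every design. We have not fully classified approximability for designs with several targets together with external datasets, or for single-target designs with $r=1/2$ in which $X$ lies on a $P_4$. We also do not treat known independence between covariates that are never recorded together. Our bounds remain valid under that assumption but may not be sharp.

**Conclusion.** Under the assumptions of §2, the list of variables in each dataset determines whether merging can be done by a sharp formula. The condition can be checked before any data are collected, and when it holds, Theorem 1 gives the formula.

# Appendix

Sections A to D state the lemmas needed for each theorem and derive the theorem from them. Section E proves the lemmas.

## A Proof of Theorem 1

### A.1 Constraints Imposed by One Cell

Let $\beta$ and $\gamma$ be the masses of positive and negative units in a cell. Its always and never masses must be
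$$u-r\beta-(1-r)\gamma\qquad\text{and}\qquad v-(1-r)\beta-r\gamma.\tag{2}$$
Let $K(u,v)$ be the set of $(\beta,\gamma)\ge0$ for which both are nonnegative. The *polygon* of an external cell is $K(u,v)$. The polygon of a target cell is $K(u,v)\cap\{\beta-\gamma=\tau\}$. It consists exactly of the values of $(\beta,\gamma)$ that reproduce the entries of that cell.

A *local family* chooses a point $x_j(s)=(\beta_j(s),\gamma_j(s))$ in the polygon of every cell of every dataset. Given a join tree, it is *consistent* if $x_i$ and $x_j$ have the same marginal on the separator of each edge $ij$. An empty separator has a single cell.

**Lemma 5.** *In a decomposable design, every consistent local family comes from a compatible model.*

Call $(u,v)$ *tight* if $u\le\kappa v$ and $v\le\kappa u$.

**Lemma 6.** *The pair $(\min\{u,\kappa v\},\min\{v,\kappa u\})$ is tight and defines the same polygon as $(u,v)$. Sums and coordinatewise minima of tight pairs are tight. They define, respectively, the Minkowski sum and the intersection of the polygons.*

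### A.2 Correctness of the Rules

Let $\mathcal K_J(f)$ be the set of totals $(\beta,\gamma)$ of nonnegative measures that reproduce the slice $\mathbf F=f$ of the tables in $J$. We show by induction that a returned pair is tight and describes $\mathcal K_J(f)=K(u,v)$, and that a returned triple describes
$$\mathcal K_J(f)=\{(\beta,\beta-\tau):a\le\beta\le b\}.$$
The induction applies to tables of any total mass.

On the line $\beta-\gamma=\tau$, the expressions in (2) are nonnegative exactly when
$$\beta\le u+(1-r)\tau\qquad\text{and}\qquad\beta\le v+r\tau.\tag{3}$$
With Lemma 6, this proves the Cell rule.

In the Sum rule, different levels impose separate constraints. So $\mathcal K_J(f)$ is the Minkowski sum over the levels, and Lemma 6 applies.

In the Split rule, take measures for the two parts with the same totals $(\beta,\gamma)$. By (2), they have the same mass of each type. They share no unfixed covariate, so we can join them independently given the type. Hence $\mathcal K_J(f)$ is the intersection of the two sets, which the rule computes by Lemma 6 and (3).

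For the Balance rule, $r=1/2$ and $\kappa=1$. Every compatible measure has $\beta\ge\sum_s\tau(s)^+$. It also has $\beta+\gamma\le2u$ and $\beta-\gamma=\tau$, so $\beta\le u+\tau/2$. By convexity it suffices to attain both ends.

For the lower end, start from a compatible measure. In each target cell, take equal masses of positive and negative units until one kind is exhausted. Make each unit taken always or never with equal probability. No table changes, and now $\beta=\sum_s\tau(s)^+$.

For the upper end, remove all responders from a compatible measure, and let their mass be $m$. In each external cell, $\min\{u,v\}$ falls by half the mass removed from that cell. The result for $J\setminus\{j\}$ is computed by sums and minima, so it falls from $u$ to $u-m/2$. By induction, the reduced external tables are reproduced by a measure with responder mass $2u-m$. Give these responders independent fair signs, and add back the removed units.

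The external tables are now restored. The entries $u(s),v(s)$ of the target are marginals of an external table, so they are restored too. The new responders contribute nothing to any $\tau(s)$. The total responder mass is $2u$, so $\beta=u+\tau/2$.

### A.3 Some Rule Always Applies

Let $\Gamma'(B)=\Gamma(B)$ if $r\ne1/2$, and $\Gamma'(B)=\Gamma(B)\setminus\{X\}$ if $r=1/2$. For adjacent covariates $B,C$, one of $\Gamma'(B),\Gamma'(C)$ contains the other. Otherwise a vertex from each set difference, together with $B$ and $C$, would induce an obstructing path or a chordless four-cycle.

Suppose the first three rules fail at $(J,\mathbf F)$, and let $\mathbf W$ be the set of unfixed covariates recorded in $J$. Then $|J|\ge2$, each dataset in $J$ meets $\mathbf W$, and $\mathbf W$ is connected in $G$. Choose $C\in\mathbf W$ with $\Gamma'(C)$ maximal under inclusion. Every neighbour $B\in\mathbf W$ of $C$ has $\Gamma'(B)\subseteq\Gamma'(C)$. By connectivity, this holds for all $B\in\mathbf W$.

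Datasets are maximal cliques. So every dataset in $J$ contains $C$, unless $r=1/2$, the dataset is a target, and $C$ is not adjacent to $X$. Since the Sum rule fails, this exceptional case occurs.

All covariates of targets in $J$ are then adjacent to both $X$ and $C$. By chordality they are pairwise adjacent, so $J$ has exactly one target $j$. The clique $S_j\cup\{C\}$ lies in some dataset, which is external because $C$ is not adjacent to $X$. That dataset belongs to $J$, because no split has separated datasets sharing the unfixed covariate $C$. Hence the Balance rule applies.

At the start of the recursion, $\mathcal K_J$ is the set of totals of compatible models, and $\beta=PNS$. Each nested sum fixes a new covariate, so the depth is at most $n$. ∎

## B Proof of Theorem 2

### B.1 Two Datasets That No Formula Can Distinguish

Let $\Omega=\{1,\dots,N\}$, with $N\ge2\ell$ and $\ell\ge3$. A *frame* is a permutation $\sigma$ of $\Omega$ with two marked points $o,o'$. We use two frames.

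- **Frame I** is a single cycle, with $o'=\sigma^\ell o$.
- **Frame II** has a *short* cycle of length $\ell$ through $o$, and a *long* cycle of length $N-\ell$ through $o'$.

The *$\rho$-pattern* of a tuple of points records which equations $\sigma^ta=b$ hold. Here $|t|\le\rho$, and $a,b$ range over the tuple and the marks.

A *template* assigns a model to each frame, subject to two conditions. First, each covariate takes values in $\Omega^e\times\Lambda$, where $e\le2$ and the finite label set $\Lambda$ depend only on the covariate. Second, the mass of each combination of levels and type depends only on $N$, the labels, the type, and the 1-pattern of the $\Omega$-coordinates.

**Lemma 7.** *Fix a template and a symbolic bound of depth $d$. The bound has the same value on the data of the two frames in each of the following cases.*

*(a) $\ell>4^{d+n}$.*

*(b) $\ell>2(d+n)$, the bound is single-index, and the template has only two $\Omega$-coordinates $b,c$, belonging to different covariates, which affect masses only through the tests $b=c$, $b=\sigma c$, $b=o$ and $c=o'$.*

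### B.2 Templates for the Obstructions

**Lemma 8.** *If four covariates induce a path, there is a template as in Lemma 7(b) for which $U$ on Frame I exceeds $U$ on Frame II by at least $1/(4N)$.*

Say that a template has *gap $g$* if two things hold. The data of Frame I point identify $PNS$ at some value $\theta$. The data of Frame II have a compatible model whose $PNS$, denoted $\theta'$, satisfies $\liminf_{N\to\infty}|\theta-\theta'|\ge g$ for each fixed $\ell$.

**Lemma 9.** *A design that is not decomposable has a template with gap $1/2$.*

**Lemma 10.** *If $r\ne1/2$ and $X$ is an end of an induced path on four vertices, there is a template with gap $|2r-1|/12$.*

A design that is not nested satisfies the hypothesis of Lemma 8, 9 or 10. In each case, for every $\ell$ and all large $N$, the intervals $[L,U]$ differ between the two frames. If both ends were symbolic, Lemma 7(a) would make the intervals equal for large $\ell$. ∎

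## C Proof of Theorem 3

### C.1 Repairing Inconsistent Tables

Fix a join tree, and let dataset 1 be a target. For a local family $x$, put $\mathrm{obj}(x)=\sum_s\beta_1(s)$. Let $\mathrm{err}(x)$ be the sum, over edges $ij$, of the $\ell_1$ distance between the marginals of $x_i$ and $x_j$ on the separator.

**Lemma 11.** *In a tame design, the join tree and dataset 1 can be chosen so that every local family $x$ admits a compatible model with $|PNS-\mathrm{obj}(x)|\le\mathrm{err}(x)$.*

A compatible model gives a family with zero error. Hence
$$U=\max_x\{\mathrm{obj}(x)-\mathrm{err}(x)\},\qquad L=\min_x\{\mathrm{obj}(x)+\mathrm{err}(x)\}.\tag{4}$$

### C.2 Proof of Part (a)

Divide each $x_j(s)$ by the cell probability $P(s)$ to obtain $\xi_j(s)$, ignoring empty cells. It lies in a scaled polygon inside the triangle $\{\beta,\gamma\ge0,\ \beta+\gamma\le1\}$. Give each separator cell of each edge a multiplier $\lambda(s)\in[-1,1]^2$. In the inner products for both $\xi$ and $\lambda$, weight each cell by its probability.

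For an edge $ij$ with separator $S$, define
$$(\partial\xi)_{ij}=\mathbb E[\xi_i\mid S]-\mathbb E[\xi_j\mid S].$$
Conditional expectations are contractions, so $\|\partial\|\le\sqrt{2k}$. Write $\mathrm{obj}=\langle c,\xi\rangle$, and put
$$\mathcal L(\xi,\lambda)=\langle c,\xi\rangle-\langle\lambda,\partial\xi\rangle.$$
Then $\min_\lambda\mathcal L=\mathrm{obj}-\mathrm{err}$.

We use the following result of Nemirovski (2004). Let $\Psi$ be monotone and $M$-Lipschitz on a compact convex set, with Euclidean projection $\Pi$. Define
$$w_t=\Pi(z_t-\Psi(z_t)/M),\qquad z_{t+1}=\Pi(z_t-\Psi(w_t)/M).$$
Then every $z$ in the set satisfies
$$\sum_{t=0}^{T-1}\langle\Psi(w_t),w_t-z\rangle\le\tfrac M2\|z-z_0\|^2.$$

Apply this with $\Psi(\xi,\lambda)=(\partial^*\lambda-c,\,-\partial\xi)$, $M=\sqrt{2k}$ and $z_0=\Pi(0)$. Each dataset and each edge contributes at most 2 to $\|z-z_0\|^2$, so this is at most $4k$. Let $(\bar\xi,\bar\lambda)$ be the average of the $w_t$. Since $\mathcal L$ is affine in each argument,
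$$\max_\xi\mathcal L(\xi,\bar\lambda)-\min_\lambda\mathcal L(\bar\xi,\lambda)\le\frac{2\sqrt2\,k^{3/2}}T.$$

Put $U_T=\max_\xi\mathcal L(\xi,\bar\lambda)$. An optimal model has $\partial\xi=0$, so $U_T\ge U$. By (4), the subtracted minimum is at most $U$. This proves the error bound.

The projection $\Pi$ and the final maximization act separately on each cell, as functions of finitely many numbers. The adjoint $\partial^*$ gives each cell a signed sum of the multipliers of its separator cells. Each application of $\partial$, and the final total, takes at most $n$ nested sums. So $U_T$ is single-index and has depth at most $(2T+1)n$. Replacing $c$ by $-c$ and negating the result gives $L_T$.

### C.3 Proof of Parts (b) and (c)

Each polygon is defined by a matrix depending only on $r$, with a right-hand side linear in the cell's entries. Let $P,P'$ be data on the same level sets. By Hoffman's (1952) bound, each point of a polygon for $P$ is within $C_r$ times the change in that cell's entries of the corresponding polygon for $P'$.

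Move the local family of any model for $P$ into the polygons for $P'$. Its objective changes by at most $C_r\|P-P'\|_1$, and its error is at most $kC_r\|P-P'\|_1$. Lemma 11, and the same argument with $P,P'$ exchanged, prove (b).

In a tame design $X$ lies on no induced path on four vertices. So if the design is not nested, four covariates induce a path. Apply Lemmas 7(b) and 8 with $\ell=2(d+n)+1$ and $N=2\ell$. A valid upper bound has the same value on both frames, so it exceeds $U$ on Frame II by at least $1/(4N)$. This proves (c). ∎

## D Proof of Theorem 4

**Lemma 12.** *A decomposable subgroup design whose graph is not an interval graph has a template with gap $1/6$.*

Lemmas 9, 10 and 12 give a template with gap $g$ in each case. Choose $\ell$ so that Lemma 7(a) applies to both $E_-$ and $E_+$. The interval $[E_-,E_+]$ is then the same on both frames, so it contains both $\theta$ and $\theta'$. For large $N$ its width is at least $g-\varepsilon$, while $L=U$ on Frame I.

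The frames can be numbered so that their permutations differ at only two points. In each of the three constructions below, this changes the model by $O(1/N)$ in $\ell_1$. The data therefore converge to each other while $L$ or $U$ differs by at least $g-o(1)$. ∎

## E Proofs for Auxiliary Lemmas

**Proof of Lemma 5.** Use (2) to complete the family to four nonnegative tables per dataset, one for each type. The data agree on separators, so each type's tables agree on separators. For each type, start from one dataset and extend along the join tree, multiplying by each child's conditional table given its separator. The resulting measure has all the prescribed marginals. The four measures together form a compatible model. ∎

**Proof of Lemma 6.** For $\beta,\gamma\ge0$, each of $r\beta+(1-r)\gamma$ and $(1-r)\beta+r\gamma$ is at most $\kappa$ times the other. So the first pair defines the same polygon. Its tightness, the preservation of tightness, and the claim about intersections follow directly from the definitions.

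For sums, assume by symmetry that $r\le1/2$. If $(u,v)$ is tight, $K(u,v)$ is the convex hull of
$$(0,0),\qquad\big(v/(1-r),0\big),\qquad\big(0,u/(1-r)\big),$$
and, when $r<1/2$, the point where both expressions in (2) vanish. These points are linear in $(u,v)$. Hence $K(u+u',v+v')\subseteq K(u,v)+K(u',v')$. Adding the defining inequalities gives the reverse inclusion. ∎

**Proof of Lemma 7.** A table entry is a linear combination of sums of model masses over unrecorded covariates. We may therefore treat the bound as an expression of depth at most $d+n$ in those masses. This preserves the single-index property.

(a) Suppose two tuples $(a_i)$ and $(a_i')$, in frames $\sigma$ and $\sigma'$, have the same $2\rho$-pattern, where $2\rho<\ell$. Include the marks in the tuples. The map
$$\sigma^ta_i\mapsto\sigma'^{\,t}a_i',\qquad|t|\le\rho,$$
is well defined and injective. Extend it to any bijection $\phi$ of $\Omega$. For every point $x$, appending $x$ to the first tuple and $\phi(x)$ to the second gives equal $\rho$-patterns.

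We claim that a subexpression of depth $h$ depends only on the labels and the $4^h$-pattern of its free indices, in the same way in both frames. This holds for masses and equality tests, and applying a function preserves it. An aggregation ranges over at most two points and a label. Using the bijection at most twice matches the two multisets being aggregated, which proves the claim.

Finally, the marks alone have the same $(\ell-1)$-pattern in both frames.

(b) The *$h$-address* of a point records whether it equals $\sigma^to$ or $\sigma^to'$, for each $|t|\le h$. If $2h<\ell$, each frame has exactly one point at each of these $4h+2$ addresses, and all other points have the empty address.

We claim that a subexpression of depth $h$ depends only on the labels, the $h$-addresses of $b$ and $c$, and the tests $b=c$ and $b=\sigma c$. This holds at depth zero, and is preserved by functions and by aggregation over labels.

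Consider aggregating over $c$. The $(h+1)$-address of $b$ determines the $h$-addresses of the two special values $c=b$ and $c=\sigma^{-1}b$. It therefore also determines the multiset of addresses of all other values. Aggregation over $b$ is symmetric, so the claim follows. Evaluate the full expression at $b=c=o$ in both frames. ∎

**Conventions for the templates.** Covariates that are not mentioned have a single level. Masses are normalized by their total, which depends only on $N$. We use the pairs
$$e_i=(i,i),\qquad e_i'=(\sigma i,i)\qquad(i\in\Omega),$$
viewed as cells with a row $b$ and a column $c$. Column $i$ contains $e_i$ and $e_i'$. Row $\sigma i$ contains $e_i'$ and $e_{\sigma i}$.

An *inert cell* is half always and half never. A *responsive cell* is half positive and half negative. In both, each $Z_x$ is a fair coin.

**Proof of Lemma 8.** Let the path be $A,B,C,D$. Each dataset records at most one of its edges, possibly with $X$, and each edge is recorded.

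Let $(B,C)$ have mass 1 on each $e_i$ and $e_i'$, and make all cells inert. Let $A$ equal $Z$ with probability $1/2$, and a blank symbol $*$ otherwise, except that $A=Z$ throughout row $o$. Define $D$ independently in the same way, with column $o'$ as the exception.

In any compatible model, a responder must have $A=D=*$, since any other value determines $Z$. So responders have mass at most 1 in each row and column, and none in row $o$ or column $o'$. The average effect is zero and the total mass is $2N$. Hence $PNS$ is the responder mass divided by $4N$.

In Frame II, counting rows on the short cycle and columns on the long cycle bounds the responder mass by $(\ell-1)+(N-\ell-1)=N-2$.

In Frame I, select $e'_{\sigma^to}$ for $0\le t<\ell$ and $e_{\sigma^to}$ for $\ell<t<N$. These cells cover each row except $o$, and each column except $o'$, exactly once. Make them responsive with $A=D=*$. Leave the other cells inert with $A=D=Z$. Every table is unchanged, with or without $X$, and the responder mass is $N-1$. ∎

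**Proof of Lemma 9.** We assign roles to variables in one of two ways.

- If $G$ has a chordless cycle of length at least four, write it as $W,B,C_1,\dots,C_m$, taking $W=X$ if $X$ is on the cycle. Call $W$ a *bit*. The variables $C_i$ will be identical copies of one variable $C$.
- Otherwise, take a minimal clique that lies in no dataset. It has at least three vertices. Call two of its covariates $B$ and $C$, and call all its other vertices *bits*.

In both cases, every dataset omits a bit, or omits $B$, or omits all copies of $C$. Some dataset records $B$ with all the bits. Another records a copy of $C$ with all the bits.

Let $(B,C)$ be uniform on the cells $e_i,e_i'$, omitting the cell $e_i'$ in row $o$. Let the covariate bits be independent fair coins. Set
$$Z=\mathbb I\{B=C\}\oplus(\text{parity of the bits}).\tag{5}$$

Consider any model compatible with the data of Frame I. The copies of $C$ agree almost surely, because consecutive copies are recorded together. Let $\Xi$ be $Z$ plus the parity of the bits, modulo 2. The data determine the laws of $(B,C)$, $(B,\Xi)$ and $(C,\Xi)$.

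Row $o$ contains only $e_o$, so $\Xi=1$ there. Column $o$ then forces $\Xi=0$ on $e_o'$, and row $\sigma o$ forces $\Xi=1$ on $e_{\sigma o}$. Continuing around the cycle shows that (5) holds almost surely. Since $0<r<1$, it holds for both potential outcomes.

If $X$ is not a bit, then $\theta=0$. If $X$ is a bit, the data determine the joint law of $B$, $C$ and the covariate bits. Then $\theta$ equals $1/2$ if there is a covariate bit, and $(N-1)/(2N-1)$ otherwise.

In Frame II, the long cycle has probability at least $1-\ell/N$. We alter the model there.

If $X$ is not a bit, then on the long cycle each $Z_x$ is a fair coin given the covariates of any one dataset. Making every unit there a responder with an independent fair sign preserves all tables. This gives $\theta'\ge(1-\ell/N)/2$.

If $X$ is a bit, replace it in (5), on the long cycle, by an independent latent coin with rate $r$. These units become inert, and the external tables do not change. A target dataset omits a covariate bit, or $B$, or all copies of $C$. It therefore sees fair coins on the long cycle both before and after the change. This gives $\theta'\le\ell/N$. ∎

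**Proof of Lemma 10.** Let the path be $X,B,C,D$. With the other covariates constant, the design reduces to $\{X,B\},\{B,C\},\{C,D\}$.

Let $B$ and $C$ take values in $\Omega\times\{+,-\}$, with successor map
$$(i,+)\mapsto(i,-)\mapsto(\sigma i,+).$$
Define the cells $e_j,e_j'$ using this map in place of $\sigma$. Omit the cell $e_j'$ in row $(o,+)$. Place the following masses.

- In every cell, put mass 1 of always units with $D=1$, and mass 1 of never units with $D=0$.
- In $e_j$, with $D=*$, put mass 1 of responders having the sign of $j$. Add mass $2q-1$ of always or never units with $D=*$, chosen so that this part has $u=v=q$.

The total mass is at most $12N$.

In any compatible model, responders have $D=*$. So the responders in each column lie in $K(q,q)$. In this polygon, $\beta\ge1$ forces $(\beta,\gamma)=(1,0)$, and $\gamma\ge1$ forces $(\beta,\gamma)=(0,1)$. The target table requires $\beta-\gamma=\pm1$ in each row, according to its sign.

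In Frame I, row $j=(o,+)$ contains only $e_j$. That cell therefore has $\beta\ge1$, which uses all of column $j$. So $e_j'$ has no responders, and the next row must place its responders in its diagonal cell. Continuing around the cycle determines every responder mass. The positive mass is exactly $N$.

In Frame II, keep the short cycle as it is. On the long cycle, give both cells of each row the masses
$$(\beta,\gamma)=\Big(\frac q2\pm\frac14,\ \frac q2\mp\frac14\Big),$$
according to the sign of the row. These are nonnegative. They lie in the cell polygons, since $\beta+\gamma=q\le1$ and each cell has $u,v\ge1$. Each row has the required effect. Each column meets one row of each sign, so its total is $(q,q)\in K(q,q)$, which we assign to $D=*$.

Lemma 5, applied to the reduced design, gives a compatible model with positive mass $N+(2q-1)(N-\ell)$. Hence
$$\theta'-\theta\ge\frac{|2r-1|}{12}\Big(1-\frac\ell N\Big).\qquad∎$$

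**Proof of Lemma 11.** We treat the two kinds of tame design separately.

*Single-target designs.* Let dataset 1 be the target, so $V_1=\Gamma(X)$. For a component $H$ of $G-V_1$, let $R_H\subseteq S_1$ be its set of neighbours.

Every $B\in R_H$ is adjacent to all of $H$. Otherwise $H$ contains adjacent vertices $C,D$ with $B$ adjacent to $C$ but not to $D$, and $X,B,C,D$ is an induced path. So the datasets meeting $H$ are the unions of $R_H$ with the maximal cliques of $H$. Arrange them in a join tree and attach it to dataset 1. Doing this for every $H$ gives a join tree of the design.

For a value $s$ of $R_H$, let $Q_H(s)$ be the set of totals of consistent local families for these datasets on the slice $s$. All of them are external. Scaling the $\beta$-tables or the $\gamma$-tables down preserves both the polygons and consistency. So $Q_H(s)$ is closed downward in the nonnegative quadrant.

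Given $x$, build a measure on $R_H\cup H$, starting from the marginal of $\beta_1$ on $R_H$. When adding a child $j$ of $i$ with separator $S$, multiply the current measure by
$$\frac{\beta_j(y_{S_j})}{\max\{\beta_i(y_S),\beta_j(y_S)\}},\qquad\text{with }0/0=0.$$
By induction, its marginal on each added dataset $j$ is at most $\beta_j$, and earlier marginals never increase. This step loses mass at most $\sum_{y_S}(\beta_i(y_S)-\beta_j(y_S))^+$. Do the same for $\gamma$.

We obtain points $x^H(s)\in Q_H(s)$ with $x^H(s)\le x_1(s)$, where $x_1(s)$ is the marginal on $R_H$. The deficits $d_H(s)=\|x_1(s)-x^H(s)\|_1$ have total at most $\mathrm{err}(x)$.

In each target cell write $x_1=(\tau^++t,\ \tau^-+t)$, where $t\ge0$. For each $H$ and $s$ in turn, reduce the values of $t$ in the slice $s$ by a total of $d_H(s)$, stopping if all become zero. The resulting table $x_1'$ stays in the target polygons.

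For each $H$ and $s$, either $x_1'(s)\le x^H(s)$, or $t$ vanishes on the slice. In the second case, $x_1'(s)$ is at most the corresponding total in any compatible model. In both cases $x_1'(s)\in Q_H(s)$. So $x_1'$ extends to a consistent family, and Lemma 5 gives a model. The objective has changed by at most $\mathrm{err}(x)$.

*Subgroup designs.* The maximal cliques of an interval graph can be ordered so that those containing any vertex are consecutive (Gilmore and Hoffman 1964). Use this order as a join path.

Build a network with a source, a sink, and one inner node for each separator cell of each edge. Each cell of dataset $j$ is an arc from its left separator cell to its right separator cell. The source and sink serve as the missing separators at the two ends.

Since $\gamma=\beta-\tau$, a local family is a choice of $\beta$ in a prescribed interval on each arc. Consistency is flow conservation at the inner nodes, and the objective is the flow out of the source.

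Let $\beta^*$ come from a compatible model. Decompose $\beta-\beta^*$ into cycles and paths that agree with its sign on every arc. In this standard flow decomposition, the paths with an end at a given node have total weight equal to its absolute imbalance. So the paths with an inner end have total weight at most $\mathrm{err}(x)$.

Subtract those paths from $\beta$. The result is conserved and lies between $\beta$ and $\beta^*$ on every arc. Its value differs from $\mathrm{obj}(x)$ by at most $\mathrm{err}(x)$. Apply Lemma 5. ∎

**Proof of Lemma 12.** A chordal graph that is not an interval graph has three vertices $A_1,A_2,A_3$ such that any two are joined by a path avoiding the closed neighbourhood of the third (Lekkerkerker and Boland 1962). These paths avoid $X$, which is adjacent to every covariate.

Take underlying variables $b,c\in\Omega$ and $h\in\{0,1\}$. Each covariate on a path carries a copy of one of them as a coordinate:

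- $b$ on the path from $A_1$ to $A_3$;
- $c$ on the path from $A_2$ to $A_3$;
- $h$ on the path from $A_1$ to $A_2$.

Give mass 1 to each cell $(e_i,0)$, $(e_i',0)$ and $(e_i',1)$ of $(b,c,h)$. Make $(e_i',0)$ responsive and the others inert.

Each of $A_1,A_2,A_3$ also carries a label, which is either the unit's type or $*$. The labels of $A_1$ and $A_2$ show the type when $h=0$. The label of $A_3$ shows it when $(b,c)$ is $e_o$ or some $e_i'$.

In any compatible model, the copies of each variable agree along its path. The datasets meeting a given path form a subtree of the join tree. These three subtrees meet pairwise, so they have a common node. Hence the law of $(b,c,h)$ is determined. A label other than $*$ must equal the type, because its target table determines both potential outcomes.

Write $t$ for the responder mass in a cell. The tables of $A_1,A_2,A_3$ give
$$t(e_i',0)+t(e_{\sigma i},0)=1,\qquad t(e_i,0)+t(e_i',0)=1,$$
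$$t(e_i',0)+t(e_i',1)=1,\qquad t(e_o,0)=0.$$
In Frame I these equations determine $t$. One third of the units respond and the average effect is zero, so $\theta=1/6$.

In Frame II, exchange responsive and inert cells on the long cycle, keeping the same labelling rule. We check that no table changes.

A dataset containing $A_1$ contains no carrier of $c$, and in particular neither $A_2$ nor $A_3$. It sees only $b$, $h$ and the label of $A_1$. On the long cycle, each labelled value of $(b,h)$ covers one responsive and one inert cell, both before and after the exchange. Each unlabelled value shows fair coins. The same argument applies to $A_2$ with $(c,h)$, and to $A_3$ with $(b,c)$. All other datasets see no label, and so see only fair coins.

The new model has responder mass $\ell+2(N-\ell)$ out of $3N$. Therefore
$$\theta'=\frac16+\frac16\Big(1-\frac\ell N\Big).\qquad∎$$
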